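# Random Shell Projection and the Dimension Threshold for Nearest Subspace Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locality sensitive hashing (LSH) finds a near subspace among $N$ candidates in time about $N^\rho$. For the angular distance, the best general data-independent exponent $\rho_0$ comes from applying spherical LSH to projection matrices. This paper determines when that exponent can be improved. Fix similarity thresholds $0<s_2<s_1<1$, let $N\to\infty$, and consider $d$-dimensional subspaces of $\mathbb R^n$ with $n/d\to\infty$. If $d=O(\ln N)$, a new hash, random shell projection, has exponent strictly below $\rho_0$. If $d/\ln N\to\infty$, no data-independent hash does. When $\ln N/d\to\beta\in(0,\infty)$, we give explicit upper and lower bounds. For small $\beta$ both equal $\rho_0-c\sqrt\beta+O(\beta)$, with the same constant $c>0$. The lower bound is attained for every $\beta$ if far pairs are required to have all their principal angles large. We also obtain query time $O(nN^\rho)$ with $\rho<\rho_0$ for subspaces of mixed dimensions $O(\ln N)$.

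**Keywords:** Nearest Subspace Search, Locality Sensitive Hash, Linear Subspace, Noise Stability

## 1 Introduction

A set of face images or a video clip is often summarized by the linear subspace that it spans. Recognition and retrieval then become a search for the nearest subspace in a large database. LSH [11] is the standard way to avoid scanning that database. If near pairs collide with probability at least $p_1$ and far pairs with probability at most $p_2$, the search cost is governed by $\rho=\ln p_1/\ln p_2$.

For vectors, this exponent has been studied extensively. Spherical LSH [2, 4] and the related Gaussian filters [6, 7] attain
$$\rho_0=\frac{\psi(s_1)}{\psi(s_2)},\qquad \psi(s)=\frac{1-s}{1+s},\tag{1}$$
for unit vectors with near and far inner products $s_1$ and $s_2$. Lower bounds come from noise stability [14] and spherical isoperimetry [1].

Most subspace methods reduce the problem to vectors. Basri et al. [5] represent a subspace by its projection matrix. The binary signatures (BSS) of Ji et al. [12] hash this matrix by random hyperplanes, so that subspaces at angular distance $\delta$ collide with probability $1-\delta$. The random angular projection (RAP) of Wang, Liu, Xia, Ramamohanarao and Tao [15], developed further in [17], approximates the same probability in time linear in $n$. Theorems 2 and 3 of [15] thus give the exponent $\ln(1-\delta_1)/\ln(1-\delta_2)$ for near and far distances $\delta_1,\delta_2$. Replacing hyperplanes by spherical LSH gives (1), the best data-independent bound we know of for general $d$. Two other approaches use low-rank projections directly. Wang et al. [16] threshold the angle to a random line, and Delogne and Jacques [10] approximate Grassmannian kernels by bounded rank-one features.

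Projection matrices fill only a small part of the sphere, so the vector lower bounds do not apply to them. In this paper we show that $\rho_0$ can be improved when $d=O(\ln N)$, and that it is optimal when $\ln N\ll d\ll n$. The improvement comes from *random shell projection* (RSP). It uses the squared projection lengths of [15], but keeps their large deviations instead of averaging them. It combines thresholding as in [16], the first-hit rule of [2, 4], and evaluation in stages in the spirit of [3]. The lower bound rests on a Poincaré inequality that exploits the freedom to change the basis of a subspace. We apply it along a Schrödinger bridge, using the entropy and energy calculus of [8, 13].

## 2 Subspace Shell Projection

### 2.1 Angular Distance

Let $\Omega$ be the set of nonzero subspaces of $\mathbb R^n$, and $\Omega_d$ the set of those of dimension $d$.

**Definition 1 (Angular Distance [12, 15]).** Let $\mathrm S_1,\mathrm S_2$ have dimensions $d_1,d_2$, orthonormal bases $\mathbf P_1,\mathbf P_2$ and principal angles $\xi_1\le\xi_2\le\cdots$. Then
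$$\operatorname{sim}(\mathrm S_1,\mathrm S_2)=\frac{\|\mathbf P_1^\top\mathbf P_2\|_F^2}{\sqrt{d_1d_2}}=\frac{\sum_i\cos^2\xi_i}{\sqrt{d_1d_2}},\qquad \operatorname{dist}=\frac1\pi\arccos(\operatorname{sim}).$$

Throughout, $0<s_2<s_1<1$ are fixed. They correspond to the distances $\delta_i$ with $s_i=\cos\pi\delta_i$. A pair is *near* if $\operatorname{sim}\ge s_1$, *far* if $\operatorname{sim}\le s_2$, and *uniformly far* if $\cos^2\xi_1\le s_2$. Uniformly far pairs are far.

**Definition 2 (Optimal Exponent).** A hash on $\mathcal X\subset\Omega$ is a jointly measurable random map from $\mathcal X$ to a countable set. Consider hashes under which near pairs collide with probability at least $p_1$ and far pairs with probability at most $1/N$. Let $\rho_N(\mathcal X)$ be the infimum of $\ln(1/p_1)/\ln N$ over these hashes. Define $\rho_N^{\rm u}(\mathcal X)\le\rho_N(\mathcal X)$ in the same way, constraining only the uniformly far pairs.

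The similarity is the inner product of the unit vectors $\mathbf P\mathbf P^\top/\sqrt d$. Spherical LSH sends a unit vector to the first Gaussian vector in a list whose inner product with it exceeds $T$. Its collision probability increases with the similarity $s$ and equals $\exp(-(1+o(1))\psi(s)T^2/2)$ as $T\to\infty$ [4, 6]. Hence
$$\limsup_{N\to\infty}\rho_N(\Omega)\le\rho_0.\tag{2}$$

### 2.2 Random Shell Projection

For $\mathbf G\in\mathbb R^{n\times m}$, put $\alpha_{\mathbf G}(\mathrm S)=\|\mathbf P^\top\mathbf G\|_F^2$. As in [15], this does not depend on the basis $\mathbf P$ of $\mathrm S$. Write $D(\lambda)=\frac12(\lambda-1-\ln\lambda)$.

**Definition 3 (Random Shell Projection).** The parameters are positive integers $m,r$ and a level $B>0$. For $1\le i\le r$ and $j\ge1$, draw independent $n\times m$ matrices $\mathbf W_{ij}$ with i.i.d. $\mathcal N(0,1/r)$ entries. Given $\mathrm S$, set $k=m\dim\mathrm S$, define $\lambda>1$ by $kD(\lambda)=B$, and put
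$$\tau_i=i/r,\qquad\lambda_i=1+\tau_i(\lambda-1).$$
Start from $\mathbf G_0=0$. At stage $i$, accept the first index $j_i$ for which $\mathbf G_i=\mathbf G_{i-1}+\mathbf W_{ij_i}$ satisfies
$$|\alpha_{\mathbf G_i}(\mathrm S)-k\tau_i\lambda_i|\le k^{3/4}.\tag{3}$$
The hash value is $(j_1,\dots,j_r)$.

The stages serve only to make evaluation fast. The collision probabilities are described by two functions, defined for $0<s<1$ and $\lambda\ge1$:
$$\varphi_s(\lambda)=\max_{0\le\theta<1/(1+\sqrt s)}\Big[\lambda\theta+\tfrac12\ln\big((1-\theta)^2-s\theta^2\big)\Big]-D(\lambda),\tag{4}$$
$$\chi_s(\lambda)=\max_{0\le\theta<1/2}\Big[\lambda\theta+\tfrac s2\ln(1-2\theta)+(1-s)\ln(1-\theta)\Big]-D(\lambda).\tag{5}$$
Both are increasing bijections from $[1,\infty)$ to $[0,\infty)$. Put $\Gamma(s)=s/(1+s)^2$, which is strictly increasing on $[0,1]$.

**Theorem 1.** *Fix $r$ and let $B\to\infty$. Let $\mathrm S_1,\mathrm S_2$ satisfy $k_i=md_i=\Theta(B)$, and let $p$ be their collision probability under RSP. The following hold uniformly over such pairs.*

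*(i) If $d_1=d_2$ and $s\in(0,1)$ is fixed, then*
$$\begin{aligned}\operatorname{sim}\ge s&\ \Longrightarrow\ p\ge e^{-k\varphi_s(\lambda)-o(B)},\\ \operatorname{sim}\le s&\ \Longrightarrow\ p\le e^{-k\chi_s(\lambda)+o(B)},\\ \cos^2\xi_1\le s&\ \Longrightarrow\ p\le e^{-k\varphi_s(\lambda)+o(B)}.\end{aligned}$$

*(ii) Fix $\bar s<1$. If $r=1$, $s=\operatorname{sim}\le\bar s$, and both $\varepsilon_i=\sqrt{B/k_i}$ are small enough in terms of $\bar s$, then*
$$\frac{\ln(1/p)}B=\psi(s)\Big[1-\tfrac43(\varepsilon_1+\varepsilon_2)\Gamma(s)\Big]+O_{\bar s}(\varepsilon_1^2+\varepsilon_2^2)+o(1).$$

*(iii) Each candidate is accepted with probability at least $e^{-O(B/r)-o(B)}$, where the constant in $O$ does not depend on $r$.*

All proofs are in the supplementary material. Part (ii) explains the gain: since $\Gamma$ is increasing, the correction to the spherical rate $\psi$ favors near pairs.

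**Example 1.** For $\lambda=2$ and $s=1/2$, the maximizer in (4) is $(7-\sqrt{33})/4$, and $\varphi_{1/2}(2)\approx0.0424$. As $s\to0$, $\chi_s(2)\to D(2)\approx0.1534$. The ratio is about $0.276$, whereas $\psi(1/2)/\psi(0)=1/3$.

## 3 Locality Sensitive Subspace Hashing

For $\beta>0$, define
$$\rho_-(\beta)=\frac1\beta\,\varphi_{s_1}\big(\varphi_{s_2}^{-1}(\beta)\big),\qquad \rho_+(\beta)=\inf_{m=1,2,\dots}\ \frac m\beta\,\varphi_{s_1}\big(\chi_{s_2}^{-1}(\beta/m)\big).$$
Our main theorem compares RSP with every possible hash.

**Theorem 2.** *Let $N\to\infty$ and $n/d\to\infty$.*

*(a) If $d/\ln N\to\infty$, then $\rho_N(\Omega_d)\to\rho_0$. Consequently $\rho_N(\Omega)\to\rho_0$ whenever $n/\ln N\to\infty$.*

*(b) If $d=O(\ln N)$, then $\limsup\rho_N(\Omega_d)<\rho_0$.*

*(c) If $\ln N/d\to\beta\in(0,\infty)$, then*
$$\lim\rho_N^{\rm u}(\Omega_d)=\rho_-(\beta)\le\liminf\rho_N(\Omega_d)\le\limsup\rho_N(\Omega_d)\le\rho_+(\beta)<\rho_0 .$$

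*(d) As $\beta\to0$, the two bounds have the same expansion*
$$\rho_\pm(\beta)=\rho_0\left(1-\frac83\big(\Gamma(s_1)-\Gamma(s_2)\big)\sqrt{\frac{\beta}{\psi(s_2)}}\right)+O(\beta).$$
*If instead $\beta=D(\lambda)$ is fixed with $1<\lambda\le2$, and $s_2\to0$, then both tend to $\varphi_{s_1}(\lambda)/D(\lambda)$.*

The upper bounds in (b) and (c) are given by RSP. Part (a) determines the optimal exponent, for $n\gg\ln N$, on the space $(\Omega,\operatorname{dist})$ studied in [15].

We next turn the hash into a search structure. Given a query that is near some database subspace, the task is to return, with probability at least $2/3$, a database subspace that is not far from it. Subspaces are given by orthonormal bases, and real arithmetic and Gaussian samples have unit cost.

**Theorem 3.** *For $N$ subspaces of $\mathbb R^n$, the task can be solved with query time $O(nN^\rho)$ and space $N^{o(1)}(nN+N^{1+\rho})$ in each of the following cases.*

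*(a) All subspaces have dimension $d$, $\ln N/d\to\beta\in(0,\infty)$, and $\rho$ is any constant in $(\rho_+(\beta),1)$.*

*(b) The database and query have arbitrary dimensions at most $C\ln N$, and $\rho<\rho_0$ is a suitable constant depending only on $C,s_1,s_2$.*

## 4 Comparisons

Table 1 evaluates the exponents in a case where our bounds coincide. The entries are computed from the formulas and are not measurements.

**Table 1.** Exponents for $\beta=D(2)$, that is $d\approx6.52\ln N$, in the limit $s_2\to0$.

| Method | $s_1=1/4$ | $s_1=1/2$ | $s_1=3/4$ |
|---|---|---|---|
| RAP [15], BSS [12] | 0.785 | 0.585 | 0.377 |
| Spherical LSH on projection matrices | 0.600 | 0.333 | 0.143 |
| RSP, equal to the lower bound | **0.518** | **0.276** | **0.117** |

One can also apply the data-dependent structure of [4] to projection matrices. Its exponent is $(1-s_1)/(1+s_1-2s_2)$, which tends to $\psi(s_1)$ as $s_2\to0$. By Theorem 2(d), applied to $\beta/m$ for large $m$, and expansion (8) below, $\limsup_{s_2\to0}\rho_+(\beta)<\psi(s_1)$. So for every $\beta$ and $s_1$, RSP improves on this exponent too once $s_2$ is small enough.

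## 5 Conclusions

For $d\ll n$, spherical LSH on projection matrices is an optimal data-independent hash when $d\gg\ln N$, and RSP improves on it when $d=O(\ln N)$. In the critical range $d=\Theta(\ln N)$ we found the exact exponent for uniformly far pairs. For general far pairs, our bounds agree in the two limits of Theorem 2(d), and the exact value at fixed $\beta,s_2>0$ remains open. All results are asymptotic.

# Supplementary Material

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor.

## A Collision Probabilities

### A.1 Preliminaries

For $\lambda>1$, the objectives in (4) and (5) are strictly concave and have interior maximizers. Their derivatives exceed $\lambda-1/(1-2\theta)$ on $(0,1/2)$, so the maximizers exceed $(1-1/\lambda)/2=D'(\lambda)$. Thus $\varphi_s$ and $\chi_s$ are smooth with positive derivatives on $(1,\infty)$. Both vanish at $1$. Substituting $\theta=D'(\lambda)$ shows that both are unbounded.

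We use the usual *tilting estimate*. Let $Y$ take values in $\mathbb R$ or $\mathbb R^2$, and let $\theta$ be bounded. Suppose that, after reweighting by $e^{\langle\theta,Y\rangle}$, $Y$ has mean $y$ and variance $O(k)$. By Chebyshev's inequality, a box centered at $y$ with sides $\Theta(k^{3/4})$ has reweighted probability $1-o(1)$. Its original probability is therefore
$$\exp\big(\ln\mathbf E e^{\langle\theta,Y\rangle}-\langle\theta,y\rangle+o(k)\big).\tag{6}$$

### A.2 Proof of Theorem 1

**Part (iii).** View $x_i=\mathbf P^\top\mathbf G_i$ as a vector in $\mathbb R^k$, and fix $x_{i-1}$ satisfying (3). Reweight the candidate $x_i\sim\mathcal N(x_{i-1},I/r)$ by $e^{\theta|x_i|^2/2}$. With $c=(1-\theta/r)^{-1}$, the new law is $\mathcal N(cx_{i-1},cI/r)$ and the normalizer is $c^{k/2}e^{c\theta|x_{i-1}|^2/2}$.

At $\theta=(\lambda-1)/\lambda_i$ we have $c=\lambda_i/\lambda_{i-1}$, and the new mean of $|x_i|^2$ is $k\tau_i\lambda_i+O(k^{3/4})$. Changing $\theta$ by $O(k^{-1/4})$ removes this error. By (6), the acceptance probability is
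$$\exp\big(-k[D(\lambda_i)-D(\lambda_{i-1})]+o(k)\big).$$
This proves (iii). It also shows that the product of the $r$ acceptance probabilities is $e^{-B+o(B)}$.

**Part (i).** Suppose the two subspaces agree before stage $i$. They agree at stage $i$ exactly when the first candidate accepted by either is accepted by both. On this event, that candidate has the Gaussian law restricted to joint acceptance, divided by the probability that either accepts. Therefore
$$p=e^{B+o(B)}\Pr[A_1\cap\dots\cap A_r],$$
where $\mathbf G_i$ is now an unconditioned Gaussian random walk and $A_i$ is the event that both subspaces satisfy (3).

For $i<r$, write $\mathbf G_i=\tau_i\mathbf G_r+\sqrt{\tau_i(1-\tau_i)}\,\mathbf Z$, with $\mathbf Z$ standard Gaussian and independent of $\mathbf G_r$. Given $A_r$, each subspace has
$$|x_i|^2=\tau_i^2|x_r|^2+\tau_i(1-\tau_i)k+O_P(\sqrt k).$$
Since $\tau_i<1$, we get $\Pr[A_i\mid A_r]\to1$, and so $p=e^{B+o(B)}\Pr[A_r]$.

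In principal bases, the two projections $x,y$ of $\mathbf G_r$ consist of $k$ independent standard Gaussian pairs. Their correlations $\sigma_j$ are the principal cosines, each repeated $m$ times. Hence
$$\mathbf Ee^{\theta(|x|^2+|y|^2)/2}=\prod_j\big((1-\theta)^2-\sigma_j^2\theta^2\big)^{-1/2}.$$
If all $\sigma_j^2\le s$, Markov's inequality gives the third implication. For the second, use concavity in $\sigma^2$:
$$\ln\big((1-\theta)^2-\sigma^2\theta^2\big)\ge\sigma^2\ln(1-2\theta)+2(1-\sigma^2)\ln(1-\theta),\qquad 0\le\theta<\tfrac12.$$
The right side is affine and nonincreasing in $\sigma^2$, so Markov's inequality gives the bound with (5).

For the first implication, let $F(s)$ be the value of $\Pr[A_r]$ when all $\sigma_j^2=s$. The shell is symmetric about the origin, so its indicator has only even Hermite degrees. Thus $F$ is a power series in $s$ with nonnegative coefficients, and it is convex and nondecreasing on $[0,1]$.

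Let $\zeta$ be uniform on the unit sphere of $\mathbb R^k$. For $a,b\ge0$ and $c=ab/((1+a)(1+b))$,
$$\big((1+a)(1+b)\big)^{k/2}\,\mathbf Ee^{-(a|x|^2+b|y|^2)/2}=\prod_j(1-c\sigma_j^2)^{-1/2}=\mathbf E_\zeta\Big(1-c\sum_j\sigma_j^2\zeta_j^2\Big)^{-k/2}.$$
The last equality is a Gaussian integral in polar coordinates. Uniqueness of Laplace transforms and Jensen's inequality give
$$\Pr[A_r]=\mathbf E_\zeta F\Big(\sum_j\sigma_j^2\zeta_j^2\Big)\ge F(\operatorname{sim})\ge F(s).$$
Finally, (6) at the maximizer of (4) gives $F(s)=e^{-k\varphi_s(\lambda)-B+o(B)}$.

**Part (ii).** Again $p=e^{B+o(B)}\Pr[A_1]$. Let $\Pi_i$ be the projector onto $\mathrm S_i\otimes\mathbb R^m$, so that $\operatorname{tr}\Pi_i=k_i$ and $\operatorname{tr}\Pi_1\Pi_2=s\sqrt{k_1k_2}$. The value of $\lambda$ for $\mathrm S_i$ is $\lambda^{(i)}=1+2\varepsilon_i+\frac43\varepsilon_i^2+O(\varepsilon_i^3)$. Consider the concave function
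$$J=\tfrac12\sum_i\theta_ik_i\lambda^{(i)}+\tfrac12\ln\det(I-\theta_1\Pi_1-\theta_2\Pi_2).$$
Put $\theta_i=2\varepsilon_iu_i$ with $|u_i|\le2$, and $\varepsilon=\max\varepsilon_i$. The matrix $\theta_1\Pi_1+\theta_2\Pi_2$ has operator norm $O(\varepsilon)$ and squared Frobenius norm $O(B)$. Expanding the logarithm to third order gives
$$\frac JB=2(u_1+u_2)-(u_1^2+u_2^2+2su_1u_2)+\frac43\sum_i\varepsilon_iu_i(1-u_i^2-3su_1u_2)+O(\varepsilon^2).\tag{7}$$
For $s\le\bar s$ the quadratic part is uniformly strictly concave, with maximizer $u_1=u_2=1/(1+s)$. So $J$ has an interior maximizer within $O_{\bar s}(\varepsilon)$ of this point, and
$$\frac{\max J}B=1+\psi(s)\Big[1-\tfrac43(\varepsilon_1+\varepsilon_2)\Gamma(s)\Big]+O_{\bar s}(\varepsilon^2).$$
At the maximizer, the reweighted squared lengths have means $k_i\lambda^{(i)}$ and variances $O(B)$. By (6), $\Pr[A_1]=e^{-\max J+o(B)}$. ∎

The objectives in (4) and (5) both equal $(\lambda-1)\theta-\frac{1+s}2\theta^2-\frac{1+3s}3\theta^3+O(\theta^4)$. The same calculation, with $u_1=u_2$ and $\varepsilon^2=D(\lambda)\to0$, shows that
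$$\varphi_s(\lambda),\ \chi_s(\lambda)=\varepsilon^2\psi(s)\Big[1-\tfrac83\varepsilon\Gamma(s)+O_s(\varepsilon^2)\Big].\tag{8}$$

## B The Lower Bound

**Proposition 1.** *Let $\beta>0$. If $N\to\infty$, $n/d\to\infty$ and $\limsup\ln N/d\le\beta$, then $\liminf\rho_N^{\rm u}(\Omega_d)\ge\rho_-(\beta)$.*

### B.1 Two Lemmas

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{n\times d}$. A function is *invariant* if $f(XO)=f(X)$ for all orthogonal $d\times d$ matrices $O$. A map $U$ into matrices with $d$ columns is *equivariant* if $U(XO)=U(X)O$. Gradients of invariant functions are equivariant.

**Lemma 1.** *Let $d\ge2$, let $\mu>0$ be invariant, and let $U$ be equivariant. Suppose both are smooth and bounded, with bounded derivatives. Then*
$$\int|U|^2\mu\,d\gamma\le\int\Big(|\nabla U|^2+\frac{|\nabla U|\,|U|\,|\nabla\ln\mu|}{\sqrt{d-1}}\Big)\mu\,d\gamma.$$

*Proof.* Let $u\in\mathbb R^d$ be one row of $U$. Write $\partial_{jb}=\partial/\partial X_{jb}$, let $H_j=(\partial_{jb}u_a)_{a,b}$, and let $g_j\in\mathbb R^d$ be row $j$ of $\nabla\ln\mu$. Differentiating equivariance along a rotation of columns $a\ne b$ gives
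$$u_a=\sum_j(X_{ja}\partial_{jb}-X_{jb}\partial_{ja})u_b.$$
Multiply by $\mu u_a$ and use Gaussian integration by parts. The second derivatives cancel, leaving
$$\int u_a^2\mu\,d\gamma=\sum_j\int\big[\partial_{ja}(\mu u_a)\,\partial_{jb}u_b-\partial_{jb}(\mu u_a)\,\partial_{ja}u_b\big]d\gamma.$$
The expression on the right vanishes when $a=b$. Summing over $a\ne b$ therefore gives
$$(d-1)\int|u|^2\mu\,d\gamma=\sum_j\int\Big[(\operatorname{tr}H_j)^2-\operatorname{tr}(H_j^2)+\big\langle H_j,\langle g_j,u\rangle I-g_ju^\top\big\rangle\Big]\mu\,d\gamma.$$
Splitting $H$ into its scalar, traceless symmetric and antisymmetric parts shows that $(\operatorname{tr}H)^2-\operatorname{tr}(H^2)\le(d-1)|H|^2$. Also,
$$|\langle g,u\rangle I-gu^\top|^2=(d-2)\langle g,u\rangle^2+|g|^2|u|^2\le(d-1)|g|^2|u|^2.$$
Divide by $d-1$, sum over the rows of $U$, and apply Cauchy–Schwarz. ∎

The second lemma describes the extremal trajectory. Write $\varphi(t,\lambda)$ for $\varphi_s(\lambda)$ at $s=e^{-2t}$. For $x\ge0$, define $g(x)\in(0,1]$ by $g+\sqrt{gx}=1$. For $\nu>0$, put
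$$\ell_\nu(t)=1+2\nu+2\sqrt{\nu(1+\nu)}\cosh t,\qquad \Psi_\nu(y)=\big(1+g(y+2\nu)\big)y.$$
Since $xg(x)=(1-g(x))^2$ and $y/(y+2\nu)$ are increasing, so is $\Psi_\nu$.

**Lemma 2.** *There is an odd, smooth, increasing bijection $z_*:\mathbb R\to\mathbb R$ such that $z_*'=\Psi_\nu(y_*)$, where $y_*=\sqrt{z_*^2+4\nu^2}$. For $t>0$,*
$$(\partial_t\varphi)(t,\ell_\nu(t))=\nu,\qquad\varphi(t,\ell_\nu(t))=\frac12\int_0^ty_* .$$

*Proof.* Put $\kappa=\sqrt{\nu/(1+\nu)}$ and
$$p=\frac{\kappa e^t}{1+\kappa e^t},\qquad q=\frac{\kappa e^{-t}}{1+\kappa e^{-t}},\qquad\ell=\frac{(1+\kappa e^t)(1+\kappa e^{-t})}{1-\kappa^2}=\ell_\nu(t).$$
Then
$$p+q=1-1/\ell,\quad pq\ell=\nu,\quad p'=p(1-p),\quad q'=-q(1-q),\quad \ell'=(p-q)\ell.$$
Set $z_*=(p^2-q^2)\ell$, so that $y_*=(p^2+q^2)\ell$. We find $z_*'=(1+1/\ell)y_*\ge2\nu$. Also $y_*+2\nu=(\ell-1)^2/\ell$, which means that $g(y_*+2\nu)=1/\ell$. This proves the first assertion.

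For $\lambda=\ell$, the objective in (4) is stationary at $\theta=p$. Differentiating the maximum gives $\partial_t\varphi=\kappa^2/(1-\kappa^2)=\nu$ and $\partial_\lambda\varphi=(p-q)/2$. Hence
$$\frac d{dt}\varphi(t,\ell)=\nu+\tfrac12(p-q)^2\ell=\tfrac12y_*.$$
Finally, $\varphi(t,\ell)=\ell p+\ln(1-p)+\frac12\ln(1-\kappa^2)-D(\ell)$ tends to $0$ as $t\to0$. ∎

### B.2 Proof of Proposition 1

As in [14], we study collisions under increasing noise. Take admissible hashes along a subsequence on which $\ln(1/p_1)/\ln N\to\rho<\infty$. Put $M=\ln N/\beta$, so that $M\to\infty$ and $M\le(1+o(1))d$.

Mark each hash value independently with probability $1/N$, and let $\omega$ denote the hash $h$ together with the marks. Define, for almost every $X$,
$$f_\omega(X)=N^{-1}+\mathbf 1\{h(\operatorname{span}X)\text{ is marked}\}.$$
This function is invariant, and $1/N\le f\le2$. Let $T_t$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L=\Delta-X\cdot\nabla$. Set
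$$K(t)=\mathbf E_\omega\int f\,T_tf\,d\gamma,\qquad\Phi_N(t)=\frac1M\ln\frac{K(0)}{K(t)}.$$
Then $NK(t)=c(t)+\Theta(1/N)$. Here $c(t)$ is the collision probability of the spans of $X$ and $e^{-t}X+\sqrt{1-e^{-2t}}Z$, for independent $X,Z\sim\gamma$.

The singular values of the $n\times2d$ Gaussian matrix $[X\ Z]$ lie within $\sqrt{2d}+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ [9]. Take $x=2\sqrt{\ln N}$. With probability at least $1-2N^{-2}$, all principal cosines of the two spans are then $e^{-t}+o(1)$. Write $s_i=e^{-2t_i}$. For large $N$ we obtain $c(t)\ge p_1/2$ if $t<t_1$, and $c(t)\le2/N$ if $t>t_2$.

By the Hermite expansion, $K$ is a nonnegative combination of decaying exponentials and a constant. So the $\Phi_N$ are nonnegative and concave, and they are uniformly bounded. A subsequence converges on $(0,\infty)$ to a concave function $\Phi$, and $\Phi_N'\to\Phi'$ wherever $\Phi'$ exists. By continuity,
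$$\Phi(t_1)\le\rho\beta,\qquad\Phi(t_2)=\beta.\tag{9}$$
Concavity then gives $\Phi>0$ on $(0,\infty)$. The following bound is proved in B.3.

**Lemma 3.** *If $\Phi'(t)$ exists and equals $\nu_0>0$, then $\Phi(t)\ge\varphi(t,\ell_{\nu_0}(t))$.*

Define the locally Lipschitz function $\lambda(t)>1$ by $\varphi(t,\lambda(t))=\Phi(t)$. At a point where $\Phi'$ exists, choose $\nu$ with $\lambda(t)=\ell_\nu(t)$. Since $\ell_\nu$ increases with $\nu$, Lemmas 3 and 2 give
$$\Phi'(t)\le\nu=(\partial_t\varphi)(t,\lambda(t)).$$
As $\partial_\lambda\varphi>0$, it follows that $\lambda'\le0$ almost everywhere. By (9),
$$\rho\beta\ge\varphi(t_1,\lambda(t_1))\ge\varphi(t_1,\lambda(t_2))=\beta\rho_-(\beta).\qquad∎$$

### B.3 Proof of Lemma 3

Fix $t$ and an interval $I=[\eta,t-\eta]$ with $0<\eta<t/2$. Constants $C$ may depend on $t,\eta,\beta$, but not on $N,n,d$. We pass to subsequences freely, since the conclusion concerns only $\Phi$.

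Replace $f$ by $T_\epsilon f$, with $\epsilon=\epsilon_N$ so small that $K(0)$, $K(t)$ and $K'(t)$ change by factors $1+o(1)$. For each $N$, all derivatives of $f$ are now bounded uniformly in $\omega$, which justifies the calculus below.

**Step 1: the bridge.** Take a stationary Ornstein–Uhlenbeck process $(X_u)_{0\le u\le t}$, independent of $\omega$. Let $Q$ be their joint law reweighted by $f(X_0)f(X_t)/K(t)$. Put
$$v_u=\nabla\ln T_uf,\qquad w_u=\nabla\ln T_{t-u}f.$$
Inside expectations and path integrals, these fields are evaluated at $X_u$. Under $Q$, Doob's transform gives $dX=(2w-X)\,du+\sqrt2\,dW$ for a Brownian motion $W$. Time reversal preserves $Q$ and exchanges $v$ and $w$. Itô's formula gives
$$d\ln T_{t-u}f(X_u)=|w|^2du+\sqrt2\langle w,dW\rangle,\qquad d(e^{-u}w)=\sqrt2e^{-u}\nabla w\,dW.\tag{10}$$
Integration by parts gives, for every $u$,
$$\mathbf E_Q\langle v_u,w_u\rangle=-K'(t)/K(t)=(\nu_0+o(1))M.\tag{11}$$

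The first identity in (10) implies $\mathbf E_Q\int_0^t|w|^2du\le\ln(2N)$, so its martingale term is $O_P(\sqrt M)$. Adding the time-reversed identity gives
$$\int_0^t(|v|^2+|w|^2)\,du=\ln\frac f{T_tf}(X_0)+\ln\frac f{T_tf}(X_t)+O_P(\sqrt M).$$
Each of the two ratios has $Q$-expectation $K(0)/K(t)$. By Markov's inequality, with probability tending to one,
$$\int_0^t(|v|^2+|w|^2)\,du\le(2\Phi(t)+o(1))M.\tag{12}$$

We also need pointwise bounds. Let $\pi$ be $\gamma$ reweighted by $f(e^{-u}X+\sqrt{1-e^{-2u}}Z)$, viewed as a function of $Z$. Differentiating the Gaussian kernel gives
$$v_u=\frac{\mathbf E_\pi Z}{\sqrt{e^{2u}-1}},\qquad\nabla v_u=\frac{\operatorname{Cov}_\pi Z-\mathrm{Id}}{e^{2u}-1}.$$
Since $d\pi/d\gamma\le2N$, every unit $\zeta$ satisfies
$$\mathbf E_\pi\langle\zeta,Z\rangle^2\le4\ln\mathbf E_\pi e^{\langle\zeta,Z\rangle^2/4}\le4\ln(2\sqrt2N).$$
Thus, for $u\in I$,
$$|v|^2,\ |w|^2,\ \|\nabla v\|_{\rm op},\ \|\nabla w\|_{\rm op}\le CM.\tag{13}$$
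By (10) and (13), $e^{-u}w$ is a martingale bounded by $C\sqrt M$ on $I$. Orthogonality of its increments gives
$$\mathbf E_Q\int_I|\nabla w|^2du\le CM,\qquad\int_{u,\,u+h\in I}\mathbf E_Q|w_{u+h}-w_u|^2du\le ChM\quad(h>0).\tag{14}$$
The same bounds hold for $v$.

**Step 2: choosing a profile.** Lemma 1 involves fourth moments, which (11) and (12) do not control sharply. We therefore select one limiting profile and force concentration on it. Let
$$\Xi_u=M^{-1}\big(|v_u|^2,\ |w_u|^2,\ \langle v_u,w_u\rangle\big).$$
By (13) and (14), the path $u\mapsto\Xi_u(X_u)$ is bounded on $I$, and
$$\mathbf E_Q\iint_{I\times I}\frac{|\Xi_u-\Xi_{u'}|^2}{|u-u'|^{3/2}}\,du\,du'\le C.$$
The Sobolev space $H^{1/4}(I)$ embeds compactly in $L^2(I)$, so the laws of these paths are tight in $L^2(I;\mathbb R^3)$. Take a weak limit. By (11) and (12), its support contains a bounded deterministic path $\Xi^*=(a,b,c)$ with
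$$a,b\ge0,\qquad ab\ge c^2,\qquad\int_I(a+b)\le2\Phi(t),\qquad\frac1{|I|}\int_Ic\ge\nu_0.\tag{15}$$
Indeed, the first three conditions hold throughout the support, and the last holds on average.

**Step 3: concentrating on the profile.** Let $R=\ln\ln M$. Put $V_u=R|\Xi_u-\Xi^*(u)|^2$ for $u\in I$, and $V_u=0$ otherwise. Let $\tilde Q$ be the probability measure proportional to $\exp(-\int V_u(X_u)\,du)\,Q$, with expectation $\tilde{\mathbf E}$. Then $d\tilde Q/dQ\le e^{CR}$. For every fixed $x>0$,
$$\tilde Q\big(\|\Xi-\Xi^*\|_{L^2}^2>2x\big)\le\frac{e^{-xR}}{Q(\|\Xi-\Xi^*\|_{L^2}^2<x)}\longrightarrow0,\tag{16}$$
because $\Xi^*$ lies in the support of the limit law.

Under $\tilde Q$, the pair $(\omega,X_u)$ has density proportional to $F_u\hat F_u$ with respect to its original law, where
$$\partial_uF=(\mathcal L-V)F,\qquad-\partial_u\hat F=(\mathcal L-V)\hat F,\qquad F_0=\hat F_t=f.$$
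By the Feynman–Kac formula, these functions are invariant, bounded away from zero, and smooth in $X$ with bounded derivatives. Put $\tilde v=\nabla\ln F$ and $\tilde w=\nabla\ln\hat F$. The forward and backward drifts under $\tilde Q$ are $2\tilde w-X$ and $2\tilde v-X$. Girsanov's theorem, applied in both directions, gives
$$\tilde{\mathbf E}\int_I\big(|\tilde v-v|^2+|\tilde w-w|^2\big)du\le2\,\mathrm{KL}(\tilde Q\,\|\,Q)\le CR.\tag{17}$$

Next, $|\nabla V|\le CR(\|\nabla v\|_{\rm op}+\|\nabla w\|_{\rm op})/\sqrt M$. So (13) and (14) imply
$$|\nabla V|\le CR\sqrt M,\qquad\tilde{\mathbf E}\int_I|\nabla V|^2du\le CR^2e^{CR}=M^{o(1)}.\tag{18}$$
For $u\in I$ we have
$$F_u(X)=\mathbf E\Big[T_\eta f(Y_{u-\eta})\exp\Big(-\int_0^{u-\eta}V_{u-s}(Y_s)\,ds\Big)\Big],$$
where $Y$ is an Ornstein–Uhlenbeck process started at $X$. For fixed noise, $Y_s$ is 1-Lipschitz in $X$. By (13) and (18), the logarithm of the integrand is $CR\sqrt M$-Lipschitz. Hence $|\tilde v|\le CR\sqrt M$ on $I$, and likewise for $\tilde w$.

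The left side of (17), with fourth powers in place of squares, is therefore at most $CR^3M=o(M^2)$. Combine this with (16) and pass to a subsequence. For almost every $u\in I$,
$$M^{-1}\big(|\tilde v_u|^2,\ |\tilde w_u|^2,\ \langle\tilde v_u,\tilde w_u\rangle\big)\longrightarrow\big(a(u),b(u),c(u)\big)\quad\text{in }L^2(\tilde Q).\tag{19}$$

**Step 4: a differential inequality.** Itô's formula gives $d\tilde w=(\tilde w+\nabla V)\,du+\sqrt2\,\nabla\tilde w\,dW$ under $\tilde Q$. The same holds for $\tilde v$ in reversed time. Let $U$ be the $2n\times d$ matrix obtained by stacking $\tilde v$ and $\tilde w$. Then
$$\frac d{du}\tilde{\mathbf E}\big(|\tilde w|^2-|\tilde v|^2\big)=2\tilde{\mathbf E}|U|^2+2\tilde{\mathbf E}|\nabla U|^2+2\tilde{\mathbf E}\langle\nabla V,\tilde v+\tilde w\rangle.\tag{20}$$
Also $\tilde{\mathbf E}\langle\tilde v,\tilde w\rangle=-\mathbf E_\omega\int\hat F\mathcal LF\,d\gamma\big/\mathbf E_\omega\int F\hat F\,d\gamma$, and the denominator is constant in $u$. Differentiating and integrating by parts gives
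$$\frac d{du}\tilde{\mathbf E}\langle\tilde v,\tilde w\rangle=\tilde{\mathbf E}\langle\nabla V,\tilde v-\tilde w\rangle.$$
By (18), the terms containing $\nabla V$ are $o(M)$ in $L^1(I)$. In particular, $c$ is almost everywhere equal to a constant $\nu$, and $\nu\ge\nu_0$ by (15).

Put $y=a+b$, $z=b-a$ and $H_N=\tilde{\mathbf E}|\nabla U|^2/M$. For each $\omega$, apply Lemma 1 with $\mu=F\hat F$, so that $\nabla\ln\mu=\tilde v+\tilde w$. Average over $\omega$, and use Cauchy–Schwarz, (19) and $M\le(1+o(1))d$. For almost every $u$,
$$y-o(1)\le H_N+\sqrt{H_N\big(y(y+2\nu)+o(1)\big)}.$$
By the definition of $g$, this gives $\liminf H_N\ge g(y+2\nu)\,y$. Integrating (20) and applying Fatou's lemma, we obtain
$$z(u')-z(u)\ge2\int_u^{u'}\Psi_\nu(y)\qquad\text{for almost all }u<u'.\tag{21}$$

**Step 5: comparison.** By (21), we may take $z$ nondecreasing, with $z'\ge2\Psi_\nu(y)$ almost everywhere. Let $z_*,y_*$ be as in Lemma 2, and put $\tau(u)=z_*^{-1}(z(u))$. Since $y^2-z^2=4ab\ge4\nu^2$, we have $y\ge y_*(\tau)$. As $\Psi_\nu$ is increasing, $\tau'\ge2$ almost everywhere.

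The function $\tau$ is monotone, so the set $\{u:|\tau(u)|\le x\}$ has measure at most $x$. Since $y_*$ is even and increasing on $[0,\infty)$,
$$2\Phi(t)\ge\int_Iy\ge\int_0^{|I|}y_*=2\varphi\big(|I|,\ell_\nu(|I|)\big)\ge2\varphi\big(|I|,\ell_{\nu_0}(|I|)\big).$$
Let $\eta\to0$. ∎

## C Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We begin with (d). By (8), both $\varphi_{s_2}(\lambda)=\beta$ and $\chi_{s_2}(\lambda)=\beta$ give $\varepsilon=\sqrt{\beta/\psi(s_2)}+O(\beta)$. Taking ratios in (8) proves the expansion for $\rho_-$ and for the term $m=1$ in $\rho_+$. The other terms have the same expansion with $\beta/m$ in place of $\beta$, so the infimum has it too. Taking $m$ large also shows that $\rho_+(\beta)<\rho_0$ for every $\beta>0$.

As $s\to0$, we have $\varphi_s(\lambda)\to D(\lambda)$. The limit of $\chi_s(\lambda)$ is $D(\lambda)$ for $\lambda\le2$ and $\frac12(1+\ln\lambda)-\ln2$ for $\lambda\ge2$. Both limits are continuous and strictly increasing, so the inverses converge. For $\beta=D(\lambda)\le D(2)$, both $\rho_-$ and the term $m=1$ in $\rho_+$ therefore tend to $\varphi_{s_1}(\lambda)/D(\lambda)$. The inequality $\rho_-\le\rho_+$ from (c) completes (d).

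For (c), the lower bounds are Proposition 1. Fix $m$ and $\lambda>\chi_{s_2}^{-1}(\beta/m)$, and use RSP with $B=mdD(\lambda)$. By Theorem 1(i), far pairs collide with probability at most $1/N$ for large $N$. Near pairs collide with probability at least $N^{-m\varphi_{s_1}(\lambda)/\beta-o(1)}$. Taking the infimum over $\lambda$ and $m$ gives $\rho_+(\beta)$. For uniformly far pairs, take $m=1$ and let $\lambda$ decrease to $\varphi_{s_2}^{-1}(\beta)$.

For (b), pass to a subsequence that attains the limit superior and on which $\ln N/d\to\beta\in(0,\infty]$. The finite case is (c). If $\beta=\infty$, let $m$ grow so that $\ln N/(md)$ tends to a small positive constant, and use the same argument with (8).

For (a), apply Proposition 1 with every $\beta>0$, let $\beta\to0$, and combine with (2). For the statement about $\Omega$, restrict the hash to $\Omega_d$ with $d=\lceil\sqrt{n\ln N}\rceil$. ∎

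**Proof of Theorem 3.** We use the standard construction of [11]. Suppose a hash has $p_1\ge N^{-\rho'-o(1)}$ and $p_2\le N^{-1+o(1)}$. With $\lceil3/p_1\rceil$ independent tables, a given near subspace meets the query with probability at least $1-e^{-3}$. The expected number of far candidates is at most $N^{\rho'+o(1)}$. Stopping after ten times this bound leaves success probability above $0.8$. Each candidate is checked in time $O(n\ln^2N)$. It remains to supply the hash and bound its evaluation cost.

(a) Use the hash from Theorem 2(c), with $\rho'<\rho$, and put $\eta=(\rho-\rho')/2$. For a large constant $r$, Theorem 1(iii) makes every acceptance probability at least $N^{-\eta/2}$. Store only the first $N^\eta$ matrices at each stage. The probability that any list runs out, on the database or on the query, is $o(1)$. Each hash then takes $nN^{\eta+o(1)}$ time and space, which gives the stated bounds.

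(b) First suppose that the promised neighbor has similarity in $[s_1,\bar s]$ for a fixed $\bar s<1$. Build a separate structure for each pair $(d_1,d_2)$ of query and data dimensions. Only pairs with $s_1^2\le d_1/d_2\le s_1^{-2}$ can be near. For such a pair, choose $m$ so that
$$C\ln N\le m\min(d_1,d_2)\le2C\ln N.$$
Concatenate $j$ independent one-stage hashes, where $j$ is a large constant. The main term in Theorem 1(ii) decreases with $s$. By continuity, we may choose $B=\Theta(\ln N/j)$ so that the resulting bound on far collisions is $N^{-1+o(1)}$. Then $\varepsilon_i=\Theta(j^{-1/2})$. Since $\Gamma(s_1)>\Gamma(s_2)$, we obtain
$$\rho'\le\rho_0-c\,j^{-1/2}+O(1/j),$$
with $c>0$ independent of $j$. Truncating the lists as in (a), each hash costs $nN^{O(1/j)}$. For large $j$, the total exponent is below $\rho_0$.

Apply this construction with $\bar s=s_3=(1+s_1)/2$. To handle neighbors of similarity above $s_3$, replace each query $\mathrm S$ by $\mathrm S\otimes\operatorname{span}(e_1,\dots,e_q)$, and each database subspace $\mathrm S'$ by $\mathrm S'\otimes\operatorname{span}(e_2,\dots,e_{q+1})$. This multiplies every query-to-database similarity by $1-1/q$, so the same construction applies with $\bar s=1-1/q$. Its exponent is below
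$$\frac{\psi((1-1/q)s_3)}{\psi((1-1/q)s_2)},$$
which is less than $\rho_0$ for a large constant $q$. Querying both structures completes the proof. ∎
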